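\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{Entropy Regularization Replaces Exploring Starts:\\ Global Convergence of Annealed Policy Gradient for Linear-Quadratic Control with Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The standard convergence rates for policy gradient in linear-quadratic (LQ) control assume that the initial state or the disturbance excites every direction of the state space. This is so even when entropy regularization is added for the purpose of exploration. We remove the assumption for discounted problems with multiplicative noise and positive definite costs. First, we prove that Euclidean gradient descent on the regularized cost, started at the zero gain with a slowly increasing discount factor, is $\epsilon$-optimal after $\mathrm{poly}(\kappa)/\epsilon$ steps. Here $\kappa$ bounds the Riccati solution, the size of the data, the number of inputs, the discount horizon, the temperature and its inverse. The initial state may be a single point. No stabilizing initial gain or controllability constant is needed, and the state dimension does not appear. Second, under an eighth-moment condition, a model free version needs $\mathrm{poly}(\kappa)/\epsilon^2$ rollouts. We show that no algorithm has a better dimension-free dependence on $\epsilon$, and that second moments alone do not permit a polynomial sample bound.
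\end{abstract}

\section{Introduction}

A policy gradient method learns only about the states that its current policy visits. Global convergence theorems in reinforcement learning therefore tend to assume \emph{exploring starts}: the initial distribution already covers the state space. Without this assumption, the gradient of a finite Markov decision process can be exponentially small far from the optimum \cite{KL,AKLM}. In practice one seldom chooses the initial distribution. One adds an entropy bonus instead, in the hope that random actions will do the exploring.

LQ control is the basic test case in continuous spaces. Fazel et al.\ \cite{Fazel} proved global convergence of policy gradient, and Gravell et al.\ \cite{Gravell} treated multiplicative noise. These results need a stabilizing initial gain, and their bounds are polynomial in $1/\mu$, where $\mu=\sigma_{\min}(\E x_0x_0^\top)$. If a plant with $n\ge2$ states always starts from the same point, then $\mu=0$. In any case $\mu\le \E|x_0|^2/n$, so these bounds grow with the dimension.

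The entropy regularized theory has inherited this assumption. Guo et al.\ \cite{Guo} introduced regularized policy gradient for additive noise. Diaz, Li and Zhang \cite{DLZ}, whose paper is our starting point, studied it for a scalar state with multiplicative noise and proposed a sample based version. Exploration is their motivation for the entropy term, but their guaranteed rate vanishes with $\mu$. The recent rates of Zhu et al.\ \cite{Zhu} and Bhole et al.\ \cite{Bhole} are proportional to the least eigenvalue of the initial second moment and of the noise covariance, respectively. None of these bounds shows that entropy can take the place of exploring starts.

Two other lines of work are close to ours. Discount annealing \cite{Lamperski,PUS,ZFY} removes the stabilizing initial gain, and we borrow this device. Its policy gradient analyses \cite{PUS,ZFY} use initial states of full rank. Perdomo et al.\ \cite{PSAB} obtained dimension-free regret bounds for a model based method, with additive noise and a given stabilizing controller. They used action noise to compare the state covariances of different gains, and Lemma \ref{lem:cover} carries that idea over to multiplicative noise. For the unregularized landscape and its gradient flow under weaker excitation, see \cite{WZ,Liu}. Learning to stabilize can be exponentially hard in the state dimension \cite{Tsiamis}, so some measure of difficulty must enter any bound. Ours is the norm of the Riccati solution.

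We make two contributions. Both assume positive definite costs and are stated in terms of the parameter $\kappa$ of Assumption \ref{ass:main}. First, annealed regularized policy gradient (ARPG), which is ordinary gradient descent with a slowly increasing discount, goes from the zero gain to an $\epsilon$-optimal policy in $\mathrm{poly}(\kappa)/\epsilon$ steps (Theorem \ref{thm:exact}). The bound does not depend on $\mu$, on controllability or on $n$. If the plant is mean-square stabilizable and the final discount is close enough to one, the learned gain stabilizes the whole state space, even when $x_0=0$. Second, under the moment condition of Assumption \ref{ass:mom}, one rollout per step suffices and the total is $\mathrm{poly}(\kappa)/\epsilon^2$ (Theorem \ref{thm:sample}). The exponent $2$ is optimal among dimension-free bounds (Proposition \ref{prop:eps}). To our knowledge these are the first polynomial guarantees for policy gradient in infinite horizon LQ control that need neither exploring starts nor a stabilizing initial gain.

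The main difficulty is that the cost does not bound the gain in weakly excited directions, so a descent argument alone loses control of its constants. We show that action noise makes the cost \emph{star-convex}, in the sense used in \cite{NP,HMR}, on a set that is thin in the well excited directions and polynomially wide in the others. On this set gradient steps do not increase the Euclidean distance to the optimum, and annealing keeps the iterates inside it. The powers of $\kappa$ that result are large and we have not optimized them. We make no claim about gradient descent at a fixed discount from an arbitrary stabilizing gain.

Section \ref{sec:form} sets up the problem. Sections \ref{sec:exact} and \ref{sec:sample} treat exact and sampled gradients, and Section \ref{sec:lower} gives lower bounds. The lemmas are proved in the Appendix.

\section{Formulation}\label{sec:form}

We write $|x|$ for the Euclidean norm, $\|U\|$ and $\|U\|_F$ for the spectral and Frobenius norms, and $\|x\|_p=(\E|x|^p)^{1/p}$ for a random vector. Pairs of matrices carry the Frobenius inner product.

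Consider the system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m .
\end{equation}
The pairs $(A_t,B_t)$ are independent copies of a square integrable random pair $(A,B)$, whose entries may be correlated. The $w_t$ are i.i.d.\ and centered, with covariance $W$. The two sequences and $x_0$ are independent, and $X_0=\E x_0x_0^\top$. Both $X_0$ and $W$ may be singular or zero. The model of \cite{DLZ} has $n=1$ and $W=0$.

A policy $\theta=(K,\Sigma)$, with $\Sigma\succ0$, plays $u_t=-Kx_t+\Sigma^{1/2}\xi_t$ for independent $\xi_t\sim\mathcal N(0,I_m)$. Its entropy is $\mathcal H(\Sigma)=\frac12\log\det(2\pi e\Sigma)$. For a temperature $\tau>0$ and a discount $\beta\in[0,1)$, its cost is
\[
f_\beta(\theta)=\E\sum_{t\ge0}\beta^t\big(c_t-\tau\mathcal H(\Sigma)\big),\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t ,
\]
where $0^0=1$. The goal is to minimize $f_\gamma$ for a given $\gamma\in(0,1)$.

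Let $\T_K(P)=\E[(A-BK)^\top P(A-BK)]$, with adjoint $\T_K^\dagger$. Call $K$ \emph{$\beta$-admissible} if $\beta\T_K$ has spectral radius less than one. Thus $1$-admissible means mean-square stabilizing. Let $\Omega_\beta$ be the set of policies with a $\beta$-admissible gain, and set $f_\beta=\infty$ outside it. The following result is classical \cite{DeKoning}.

\begin{theorem}[Riccati equation]\label{thm:are}
Let $Q,R\succ0$ and $\beta\in[0,1]$, and suppose that some gain is $\beta$-admissible. There is a unique $P^*_\beta\succeq0$ such that
\begin{gather*}
P^*_\beta=Q+\beta\E[A^\top P^*_\beta A]-K_\beta^{*\top}M^*_\beta K^*_\beta,\\
M^*_\beta=R+\beta\E[B^\top P^*_\beta B],\qquad K^*_\beta=\beta(M^*_\beta)^{-1}\E[B^\top P^*_\beta A].
\end{gather*}
The gain $K^*_\beta$ is $\beta$-admissible.
\end{theorem}

\begin{assumption}\label{ass:main}
We have $Q\succeq I$ and $R\succeq I$, some gain is $\gamma$-admissible, and $\kappa\ge2$ is an upper bound on
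\[
\|P^*_\gamma\|,\quad \|R\|,\quad \|\E A^\top A\|,\quad \|\E B^\top B\|,\quad \Tr X_0,\quad \Tr W,\quad m,\quad \tau,\quad \frac1\tau,\quad \frac1{1-\gamma}.
\]
\end{assumption}

For positive definite costs, the first two conditions are a normalization. Assumption \ref{ass:main} is in force throughout, and $\beta\in[0,\gamma]$ unless stated otherwise. \emph{We write $a\lesssim b$ if $a\le\kappa^Cb$ for an absolute constant $C$.}

Put $\Sigma^*_\beta=\frac\tau2(M^*_\beta)^{-1}$ and $\theta^*_\beta=(K^*_\beta,\Sigma^*_\beta)$. For $\theta\in\Omega_\beta$, write $\Delta=K-K^*_\beta$ and
\begin{gather*}
P_K=(I-\beta\T_K)^{-1}(Q+K^\top RK),\\
Z=X_0+\frac{\beta}{1-\beta}\big(W+\E[B\Sigma B^\top]\big),\qquad S=(I-\beta\T_K^\dagger)^{-1}(Z).
\end{gather*}

\begin{lemma}[Optimization formulation]\label{lem:gap}
For $\theta\in\Omega_\beta$ we have $S=\sum_t\beta^t\E x_tx_t^\top$ and
\begin{equation}\label{eq:f}
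f_\beta(\theta)=\Tr(P_KZ)+\frac{\Tr(R\Sigma)-\tau\mathcal H(\Sigma)}{1-\beta}.
\end{equation}
The optimality gap $g_\beta(\theta):=f_\beta(\theta)-f_\beta(\theta^*_\beta)$ equals $q+h$, where
\begin{equation}\label{eq:gap}
q=\Tr(\Delta^\top M^*_\beta\Delta S)\ge0,\qquad h=\frac{\tau}{2(1-\beta)}\sum_{i=1}^m(\nu_i-1-\log\nu_i)\ge0,
\end{equation}
and the $\nu_i$ are the eigenvalues of $(\Sigma_\beta^*)^{-1}\Sigma$. The function $h$ is convex in $\Sigma$.
\end{lemma}

\begin{lemma}[Explicit gradients]\label{lem:grad}
Let $M_K=R+\beta\E[B^\top P_KB]$ and $E_K=M_KK-\beta\E[B^\top P_KA]$. On $\Omega_\beta$,
\[
\nabla_Kf_\beta=2E_KS,\qquad \nabla_\Sigma f_\beta=\frac{M_K-\frac\tau2\Sigma^{-1}}{1-\beta}.
\]
\end{lemma}

Define the discounted transition matrices
\[
\Phi_{t,s}=\beta^{(t-s)/2}(A_{t-1}-B_{t-1}K)\cdots(A_s-B_sK),\qquad \Phi_{s,s}=I,\qquad \Phi_t=\Phi_{t,0}.
\]
We write $\Phi^*_{t,s}$ and $\Phi^*_t$ when $K=K^*_\beta$.

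\begin{lemma}[The optimal path]\label{lem:path}
The matrix $P^*_\beta$ is nondecreasing in $\beta$ on the part of $[0,1]$ where it exists. For $\beta\le\gamma$ we have $\|K^*_\beta\|\le\sqrt\kappa$ and, for every $b\ge\|P^*_\beta\|$,
\begin{equation}\label{eq:optdecay}
\E|\Phi^*_tx|^2\le b\,(1-1/b)^t|x|^2 .
\end{equation}
On $[0,\gamma]$, the maps $\beta\mapsto\theta^*_\beta$ and $\beta\mapsto f_\beta(\theta^*_\beta)$ have a Lipschitz constant $\Lambda$ with $1\le\Lambda\lesssim1$.
\end{lemma}

\section{Global Convergence of Annealed Regularized Policy Gradient}\label{sec:exact}

ARPG has a step size $\eta$ and an annealing length $N$. It starts at $\theta_0=(0,\frac\tau2R^{-1})$, which is the optimal policy $\theta^*_0$ for discount zero, and iterates
\begin{equation}\label{eq:arpg}
\theta_{k+1}=\theta_k-\eta\nabla f_{\beta_k}(\theta_k),\qquad \beta_k=\gamma\min\{1,k/N\}.
\end{equation}
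There is no projection, and the state covariance is never inverted.

The first lemma says that whatever an input of moderate size can excite, the action noise excites already. The comparison holds direction by direction, however weak the excitation is.

\begin{lemma}[Coverage by action noise]\label{lem:cover}
Let $\theta\in\Omega_\beta$ with $\Sigma\succeq\sigma I\succ0$. Let each $v_s$ be square integrable and independent of $(A_t,B_t)_{t\ge s}$, and let
\[
z_0=0,\qquad z_{t+1}=\sqrt\beta\,\big((A_t-B_tK)z_t+B_tv_t\big).
\]
Then for every matrix $U$ with $n$ columns,
\[
\Big(\sum_t\E|Uz_t|^2\Big)^{1/2}\le\sigma^{-1/2}\,\Tr(USU^\top)^{1/2}\sum_s\|v_s\|_2 .
\]
\end{lemma}

From now on $\sigma=1/(6\kappa^3)$ and $D=4\Lambda$. For $0<\epsilon_0\le1/(30\kappa)$, define
\[
\G_\beta=\{\theta\in\Omega_\beta:\ g_\beta(\theta)\le\epsilon_0,\ \|\theta-\theta^*_\beta\|_F\le D\}.
\]
The radius $D$ is large, so a gain in $\G_\beta$ can be far from $K^*_\beta$. It nevertheless has a stability margin in all directions. The constants in the next two lemmas do not depend on $\epsilon_0$.

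\begin{lemma}[Stability margin]\label{lem:margin}
Let $\theta\in\G_\beta$ and $H=81\kappa^{11}D^2$. Then
\[
\tfrac23\Sigma^*_\beta\preceq\Sigma\preceq\tfrac32\Sigma^*_\beta,\qquad \sigma I\preceq\Sigma\preceq\kappa I,\qquad \Tr Z\le2\kappa^4 .
\]
Moreover $Y:=(I-\beta\T_K)^{-1}(I)\preceq HI$, and $\E|\Phi_tx|^2\le H(1-1/H)^t|x|^2$ for all $x$.
\end{lemma}

\begin{lemma}[Local smoothness]\label{lem:smooth}
There is $L$ with $1\le L\lesssim1$ such that the following holds for every $\theta\in\G_\beta$. If $\|\theta'-\theta\|_F\le1/L$ and $\beta\le\beta'\le\min\{\gamma,\beta+1/L\}$, then $\theta'\in\Omega_{\beta'}$ and
\[
g_{\beta'}(\theta')\le g_\beta(\theta)+\langle\nabla f_\beta(\theta),\theta'-\theta\rangle+L\|\theta'-\theta\|_F^2+L(\beta'-\beta).
\]
Also $\|\nabla f_\beta(\theta)\|_F\le L$ and $\|\nabla f_\beta(\theta)\|_F^2\le4L^2g_\beta(\theta)$.
\end{lemma}

We now fix $\epsilon_0=\kappa^{-C_0}$, where the absolute constant $C_0$ is large enough for the next two lemmas. The first takes the place of the usual gradient domination inequality.

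\begin{lemma}[Star-convexity]\label{lem:star}
For $\theta\in\G_\beta$,
\[
\langle\nabla f_\beta(\theta),\theta-\theta^*_\beta\rangle\ge g_\beta(\theta).
\]
In particular $\|\nabla f_\beta(\theta)\|_F\ge g_\beta(\theta)/D$.
\end{lemma}

\begin{lemma}[Inherited decay]\label{lem:inherit}
Let $(p,p')$ be $(2,2)$ or $(6,8)$, and let $\frac12\le\lambda\le1-\frac1{4\kappa}$. Suppose that $\|Bv\|_{p'}\le\kappa|v|$ and $\|\Phi^*_tx\|_{p'}\le\kappa\lambda^{2t}|x|$ for all $v,x,t$. Then every $\theta\in\G_\beta$ satisfies $\|\Phi_tx\|_p\lesssim\lambda^t|x|$.
\end{lemma}

It remains to keep the iterates in these sets. We allow gradient errors, for use in Section \ref{sec:sample}.

\begin{lemma}[Tracking]\label{lem:track}
Let $\delta=\epsilon_0/(16L)$, and suppose that
\begin{equation}\label{eq:cond}
\eta\le\frac1{8L^2},\qquad N\eta\ge\frac{32LD^2}{\epsilon_0^2},\qquad \|\theta_0-\theta^*_0\|_F\le\delta .
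\end{equation}
Then $\theta_0\in\G_0$. Let $\theta_{j+1}=\theta_j-\eta(\nabla_j+e_j)$, where $\nabla_j=\nabla f_{\beta_j}(\theta_j)$. Suppose that for every $i\le k$ we have $\theta_i\in\G_{\beta_i}$ and
\begin{equation}\label{eq:err}
\eta^2\sum_{j\le i}\|e_j\|_F^2\le\delta^2,\qquad
\Big|\eta\sum_{j\le i}\langle\nabla_j,e_j\rangle\Big|\le\delta,\qquad
\Big|\eta\sum_{j\le i}\langle\theta_j-\theta^*_{\beta_j},e_j\rangle\Big|\le\delta .
\end{equation}
Then $\theta_{k+1}\in\G_{\beta_{k+1}}$ and $\eta\sum_{j\le k}g_{\beta_j}(\theta_j)\le D^2$.
\end{lemma}

\begin{theorem}[Global convergence of ARPG]\label{thm:exact}
There is an absolute constant $C$ with the following property. Under Assumption \ref{ass:main}, let $0<\eta\le\kappa^{-C}$ and $N\ge\kappa^C/\eta$. Then $\theta_k\in\Omega_{\beta_k}$ for all $k$, and the following hold for every $k\ge0$.
\begin{enumerate}
\item[(i)] $\displaystyle f_\gamma(\theta_{N+k})-f_\gamma(\theta^*_\gamma)\le\frac{\kappa^C}{\eta(k+1)}$.
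\item[(ii)] The same bound holds for the excess cost of the deterministic feedback $u=-K_{N+k}x$ in the unregularized problem.
\item[(iii)] If the plant is mean-square stabilizable and $\gamma\ge1-1/(4\|P^*_1\|)$, then $K_{N+k}$ is mean-square stabilizing.
\end{enumerate}
\end{theorem}

\begin{proof}
For large $C$, condition \eqref{eq:cond} holds. Lemma \ref{lem:track} with $e_j=0$ shows by induction that $\theta_j\in\G_{\beta_j}$ for all $j$, and that $\eta\sum_jg_{\beta_j}(\theta_j)\le D^2$. For $j\ge N$ the discount is constant, so Lemma \ref{lem:smooth} gives $g_\gamma(\theta_{j+1})\le g_\gamma(\theta_j)$. Hence $\eta(k+1)g_\gamma(\theta_{N+k})\le D^2$, which proves (i).

The excess cost in (ii) is the quantity $q$ of \eqref{eq:gap} evaluated at $\Sigma=0$. Since $S$ is nondecreasing in $\Sigma$, it is at most $g_\gamma(\theta_{N+k})$.

For (iii), put $b=1/(4(1-\gamma))$. Then $b\ge\|P^*_1\|\ge\|P^*_\gamma\|\ge1$, so $\frac34\le\gamma\le1-1/\kappa$. Since $1-1/b\le\gamma^4$, inequality \eqref{eq:optdecay} gives $\|\Phi^*_tx\|_2\le\kappa\gamma^{2t}|x|$. Lemma \ref{lem:inherit} with $p=2$ and $\lambda=\gamma$ yields $\gamma^t\|\T_K^t(I)\|\lesssim\gamma^{2t}$ for $K=K_{N+k}$. The positive map $\T_K$ therefore has spectral radius at most $\gamma<1$.
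\end{proof}

By (ii), the regularizer introduces no bias, and one may simply take $\tau=1$. Its role in the proof is to keep the learned covariance above $\sigma I$.

\section{Global Convergence of Sample Based Annealed Regularized Policy Gradient}\label{sec:sample}

Now $Q$, $R$ and the laws of $(A,B)$, $w_t$ and $x_0$ are unknown. The learner knows $\kappa$, $\gamma$ and $\tau$. It can run \eqref{eq:sys} from a fresh copy of $x_0$ and observe the states and the stage costs. It cannot choose the initial state.

\begin{assumption}\label{ass:mom}
We have $\|x_0\|_8\le\kappa$ and $\|w_t\|_8\le\kappa$. For all $v,x,t$ and $\beta\in[0,\gamma]$,
\[
\|Bv\|_8\le\kappa|v|,\qquad \|\Phi^*_tx\|_8\le\kappa(1-1/\kappa)^{t/2}|x| .
\]
\end{assumption}

This assumption concerns the optimal closed loops and says nothing about the iterates. If $(A,B)$ is deterministic, the two displayed inequalities follow from Assumption \ref{ass:main} and \eqref{eq:optdecay}.

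Algorithm \ref{alg} uses a score function estimator \cite{Williams} with geometric random horizons, as in \cite{ZKZB}. One change is needed. A $\beta$-admissible gain may let the actual state grow exponentially, and the signal from action noise of fixed size is then lost. We therefore add a single probe whose size is proportional to the state. Set $\lambda=1-1/(4\kappa)$ and $\pi_t=(1-\lambda)\lambda^t$ for $t\ge0$.

\begin{algorithm}[h]
\caption{Sample based ARPG (SB-ARPG)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} step size $\eta$, annealing length $N$.
\State Run $N$ one-step rollouts with $u_0=\xi_0$. Let $\widehat R$ be the average of $\frac12c_0(\xi_0\xi_0^\top-I)$.
\State Set $\theta_0=(0,\frac\tau2\widehat R^{-1})$.
\For{$k=0,\dots,2N-1$}
\State Write $(K,\Sigma)=\theta_k$ and $\beta=\gamma\min\{1,k/N\}$.
\State Draw $t\sim\pi$, $j\sim\pi$ and $\zeta\sim\mathcal N(0,I_m)$ independently.
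\State Run the policy $\theta_k$ up to time $t+j$, adding $|x_t|\zeta$ to the input at time $t$ only.
\State Set $\widehat c=\beta^{t+j}c_{t+j}/(\pi_t\pi_j)$.
\State Estimate $\widehat\nabla_K=-\widehat c\,\zeta x_t^\top/|x_t|$, or $\widehat\nabla_K=0$ if $x_t=0$.
\State Estimate $\widehat\nabla_\Sigma=\frac12\widehat c\,\Sigma^{-1/2}(\xi_t\xi_t^\top-I)\Sigma^{-1/2}-\frac{\tau}{2(1-\beta)}\Sigma^{-1}$.
\State Update $\theta_{k+1}=\theta_k-\eta(\widehat\nabla_K,\widehat\nabla_\Sigma)$.
\EndFor
\State \textbf{Output:} $\theta_J$, with $J$ uniform on $\{N,\dots,2N-1\}$.
\end{algorithmic}
\end{algorithm}

If $\widehat R$ or some $\Sigma_k$ is not positive definite, the run stops and counts as a failure.

\begin{lemma}[Estimate of the gradient]\label{lem:est}
Under Assumptions \ref{ass:main} and \ref{ass:mom}, there is $V\lesssim1$ such that, at every $\theta\in\G_\beta$, the estimate $\widehat\nabla=(\widehat\nabla_K,\widehat\nabla_\Sigma)$ satisfies
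\[
\E\widehat\nabla=\nabla f_\beta(\theta),\qquad \E\|\widehat\nabla\|_F^2\le V .
\]
Moreover $\E\|\widehat R-R\|_F^2\le V/N$.
\end{lemma}

\begin{theorem}[Global convergence of SB-ARPG]\label{thm:sample}
There are absolute constants $C_1,C_2$ with the following property. Under Assumptions \ref{ass:main} and \ref{ass:mom}, let $\epsilon,\alpha\in(0,1)$ and
\[
N\ge\frac{\kappa^{C_2}}{\alpha^3\epsilon^2},\qquad \eta=\kappa^{-C_1}\sqrt{\alpha/N}.
\]
Algorithm \ref{alg} uses at most $3N$ rollouts, each of expected length at most $8\kappa$. With probability at least $1-\alpha$,
\[
f_\gamma(\theta_J)-f_\gamma(\theta^*_\gamma)\le\epsilon .
\]
On the same event, $u=-K_Jx$ is $\epsilon$-optimal for the unregularized problem, and it is mean-square stabilizing under the hypothesis of Theorem \ref{thm:exact}(iii).
\end{theorem}

\begin{proof}
The expected length of a rollout in the loop is $1+2\lambda/(1-\lambda)=8\kappa-1$. Choose $C_1$ so that $\eta\le1/(8L^2)$ and
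\begin{equation}\label{eq:eta}
2N\eta^2V(1+L^2+D^2)/\delta^2\le\alpha/4 .
\end{equation}
Since $N\eta\ge\kappa^{C_2/2-C_1}/(\alpha\epsilon)$, we can then choose $C_2$ so that
\[
N\eta\ge\max\Big\{\frac{32LD^2}{\epsilon_0^2},\ \frac{2D^2}{\alpha\epsilon}\Big\},\qquad \frac{V\kappa^2}{N\delta^2}\le\frac\alpha4 .
\]

By Markov's inequality, $\|\widehat R-R\|_F\le\delta/\kappa$ with probability at least $1-\alpha/4$. In that case $\widehat R\succeq I/2$ and $\|\theta_0-\theta^*_0\|_F\le\tau\delta/\kappa\le\delta$, so \eqref{eq:cond} holds.

Let $T$ be the first $k$ with $\theta_k\notin\G_{\beta_k}$. For $k<T$ let $e_k$ be the error of the $k$th gradient estimate, and replace all terms of \eqref{eq:err} with index at least $T$ by zero. By Lemma \ref{lem:est}, the $e_k$ are martingale differences with second moments at most $V$. The vectors paired with them in \eqref{eq:err} are predictable, with norms at most $L$ and $D$. Apply Markov's inequality to the first sum in \eqref{eq:err}, and Doob's maximal inequality to the other two. By \eqref{eq:eta}, all three bounds hold for all $i<2N$ with probability at least $1-\alpha/4$.

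On the intersection of these two events, Lemma \ref{lem:track} shows by induction that no iterate leaves its set $\G_{\beta_k}$, and that
\[
\frac1N\sum_{k=N}^{2N-1}g_\gamma(\theta_k)\le\frac{D^2}{N\eta}\le\frac{\alpha\epsilon}2 .
\]
Given such a run, $g_\gamma(\theta_J)>\epsilon$ has probability at most $\alpha/2$. The total failure probability is therefore at most $\alpha$. The last two assertions follow from $\theta_J\in\G_\gamma$ as in the proof of Theorem \ref{thm:exact}.
\end{proof}

\section{Examples and Lower Bounds}\label{sec:lower}

In all three examples $m=1$, $Q=I$ and $R=1$. The state is $x=(z,y)\in\mathbb R^d\times\mathbb R$, the coordinates of $z$ are $z^1,\dots,z^d$, and $y_0=0$. A \emph{rollout algorithm} may choose its inputs adaptively in any way, in rollouts of any length, before it outputs a policy.

With noise of full rank, $\widetilde O(1/\epsilon)$ samples are attainable with constants that depend on the dimension \cite{JKL}. The first example shows that a dimension-free bound cannot improve on $1/\epsilon^2$.

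\begin{proposition}[Optimality in $\epsilon$]\label{prop:eps}
Let $0<\epsilon\le1/96$ and $d=\lfloor1/(96\epsilon)\rfloor$. For every rollout algorithm that uses at most $d^2/16$ rollouts, there is a system satisfying Assumptions \ref{ass:main} and \ref{ass:mom} with $\kappa=2$ on which its gap exceeds $\epsilon$ with probability at least $1/3$.
\end{proposition}

\begin{proof}
We use Assouad's method. Let $\gamma=\frac12$ and $\tau=1$, let $z_0$ be a uniformly random standard basis vector, and let
\[
z_{t+1}=0,\qquad y_{t+1}=a^\top z_t+u_t+w_t,\qquad w_t\sim\mathcal N(0,1),
\]
where $a$ is uniform on $\{\pm d^{-1/2}\}^d$. Then $P^*_\gamma=\mathrm{diag}(I+aa^\top/3,1)$, $M^*_\gamma=3/2$ and $K^*_\gamma=(a^\top/3,0)$. Both assumptions hold with $\kappa=2$. Since $S\succeq X_0=\mathrm{diag}(I/d,0)$, each index $i$ at which the output gain does not have the sign of $a_i$ adds at least $1/(6d^2)$ to the gap.

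Only the transition to $y_1$ depends on $a$. Flipping $a_i$ changes the law of the data by relative entropy at most $2/d^2$ per rollout, hence by at most $1/8$ in total. By Pinsker's inequality the total variation distance is at most $1/4$, so each sign is wrong with probability at least $3/8$. The fraction of wrong signs thus has mean at least $3/8$, and exceeds $1/16$ with probability at least $1/3$. The gap then exceeds $1/(96d)\ge\epsilon$. Some fixed $a$ is at least as bad as the average.
\end{proof}

\begin{proposition}[Second moments do not suffice for sampling]\label{prop:tail}
For each $d\ge2$ there are two systems satisfying Assumption \ref{ass:main} with $\kappa=d+1$ such that a rollout algorithm that attains gap $1/20$ with probability $2/3$ on both needs at least $\frac13(\pi/2)^{d/2}$ rollouts.
\end{proposition}

\begin{proof}
Let $\gamma=1-1/d$, $\tau=1$, $z_0=(1,0,\dots,0)$ and $a=\pm1$. With independent standard normal $\omega_t$ and $w_t$, let
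\[
z^1_{t+1}=0,\qquad z^{i+1}_{t+1}=\omega_tz^i_t\quad(i<d),\qquad y_{t+1}=az^d_t+u_t+w_t .
\]
The matrix $P^*_\gamma$ is diagonal with entries at most $d+1$, and $M^*_\gamma=1+\gamma$. The optimal gain on $z^d$ is $a\gamma/(1+\gamma)$. At time $d-1$ only $z^d$ and $y$ can be nonzero, and $\E[z^d_{d-1}y_{d-1}]=0$. By \eqref{eq:gap}, a gain with the wrong sign on $z^d$ has gap at least $\gamma^{d+1}/(1+\gamma)\ge1/(6e)>1/20$.

Only the transition at time $d-1$ depends on $a$, and $z^d_{d-1}$ is a product of $d-1$ standard normals. The total variation distance between $\mathcal N(s,1)$ and $\mathcal N(-s,1)$ is at most $\sqrt{2/\pi}\,|s|$. We can therefore couple the two systems so that each rollout produces a first disagreement with probability at most $(2/\pi)^{d/2}$. Identifying $a$ with probability $2/3$ requires total variation distance at least $1/3$.
\end{proof}

\begin{proposition}[Annealing alone fails]\label{prop:noentropy}
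Let $8\le N\le2^{d/2}/4$. There is a system satisfying the conditions of Assumption \ref{ass:main} not involving $\tau$, with $\kappa=O(d)$, on which the gain update \eqref{eq:arpg} from $K=0$, with $\tau=0$ and $\Sigma=0$, reaches infinite cost for every $\eta\in(0,1]$.
\end{proposition}

\begin{proof}
Let $\gamma=1-1/d$ and $z_0=(1,0,\dots,0)$. With independent uniform signs $\omega_t$, let
\[
z^1_{t+1}=0,\qquad z^{i+1}_{t+1}=z^i_t\quad(i<d),\qquad y_{t+1}=ay_t+u_t+\omega_tz^d_t .
\]
Since $N\ge8$, we can choose $a\in[2,3]$ with $a^{-2}=(\beta_j+\beta_{j+1})/2$ for some $j<N$. The feedback $u=-ay$ shows that $\|P^*_\gamma\|\le d+10$.

The cost is even in the $z$-block of $K$, so the iterates have the form $K=(0,s)$. Up to a term independent of $s$, the cost is $\beta^d(1+s^2)/(1-\beta(a-s)^2)$ when the denominator is positive, and is infinite otherwise. Suppose that $|s|\le1/(14N)$. Then the denominator is at least $1/(2N)$ for $\beta\le\beta_j$, and is negative at $\beta_{j+1}$. For $\beta\le\beta_j\le1/4$, the derivative in $s$ has size at most $17N^24^{-d}$. Since $17N^34^{-d}\le1/(14N)$, induction shows that $|s|\le1/(14N)$ up to and including iterate $j+1$. That iterate has infinite cost.
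\end{proof}

\appendix

\section{Proofs in Section \ref{sec:form}}

For a $\beta$-admissible gain, $(I-\beta\T_K)^{-1}=\sum_t(\beta\T_K)^t$ and its adjoint preserve the order $\preceq$. Completing the square in the Riccati equation gives, for every $K$,
\begin{equation}\label{eq:square}
Q+K^\top RK+\beta\T_K(P^*_\beta)=P^*_\beta+\Delta^\top M^*_\beta\Delta .
\end{equation}
Hence, for $\beta$-admissible $K$,
\begin{equation}\label{eq:pdiff}
P_K-P^*_\beta=(I-\beta\T_K)^{-1}(\Delta^\top M^*_\beta\Delta)\succeq0 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:gap}}
The matrices $X_t=\E x_tx_t^\top$ satisfy $X_{t+1}=\T_K^\dagger(X_t)+W+\E[B\Sigma B^\top]$. Summing with weights $\beta^t$ gives the formula for $S$. Since $\E c_t=\Tr((Q+K^\top RK)X_t)+\Tr(R\Sigma)$, we obtain \eqref{eq:f}. By \eqref{eq:pdiff}, $f_\beta(K,\Sigma)-f_\beta(K^*_\beta,\Sigma)=q$. Finally,
\begin{equation}\label{eq:fstar}
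f_\beta(K^*_\beta,\Sigma)=\Tr\Big(P^*_\beta\Big(X_0+\frac{\beta W}{1-\beta}\Big)\Big)+\frac{\Tr(M^*_\beta\Sigma)-\tau\mathcal H(\Sigma)}{1-\beta}.
\end{equation}
This is convex in $\Sigma$. As $M^*_\beta=\frac\tau2(\Sigma^*_\beta)^{-1}$, subtracting its value at $\Sigma^*_\beta$ gives $h$. \qed

\subsection{Proof of Lemma \ref{lem:grad}}
Differentiating $P_K=Q+K^\top RK+\beta\T_K(P_K)$ in a direction $U$ gives
\[
\dot P_K=(I-\beta\T_K)^{-1}(U^\top E_K+E_K^\top U).
\]
Thus $\Tr(\dot P_KZ)=2\Tr(U^\top E_KS)$. The part of \eqref{eq:f} that depends on $\Sigma$ is $(\Tr(M_K\Sigma)-\tau\mathcal H(\Sigma))/(1-\beta)$, which gives the second formula. \qed

\subsection{Proof of Lemma \ref{lem:path}}
Let $\beta\le\beta'$. The gain $K^*_{\beta'}$ is $\beta$-admissible, and its cost matrix at discount $\beta$ is at most $P^*_{\beta'}$. So \eqref{eq:pdiff} gives $P^*_\beta\preceq P^*_{\beta'}$.

Now let $\beta\le\beta'\le\gamma$, and write $K=K^*_\beta$, $P=P^*_\beta$ and $P'=P^*_{\beta'}$. From \eqref{eq:square} we get $K^\top K\preceq P\preceq\kappa I$ and $\beta\T_K(P)\preceq P-I\preceq(1-1/b)P$. Since $I\preceq P\preceq bI$, this proves \eqref{eq:optdecay}.

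Applying \eqref{eq:square} at discount $\beta'$ to the same gain $K$ gives
\[
P'-P\preceq\beta\T_K(P'-P)+(\beta'-\beta)\T_K(P').
\]
We have $\|\T_K(P')\|\le2\kappa^2(1+\kappa)$ and $(I-\beta\T_K)^{-1}(I)\preceq P\preceq\kappa I$. Hence $\|P'-P\|\lesssim\beta'-\beta$.

For random matrices $U_1,U_2$ and a fixed matrix $F$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\|\E[U_1^\top FU_2]\|\le\|F\|\,\sup_{|x|=1}\|U_1x\|_2\,\sup_{|x|=1}\|U_2x\|_2 .
\end{equation}
Together with $I\preceq M^*_\beta\preceq2\kappa^2I$, this shows that $M^*_\beta$, $K^*_\beta$ and $\Sigma^*_\beta$ have Lipschitz constants $\lesssim1$ in the spectral norm. They have $m\le\kappa$ rows, so the same holds in the Frobenius norm. The claim for $f_\beta(\theta^*_\beta)$ now follows from \eqref{eq:fstar}. \qed

\section{Proofs in Section \ref{sec:exact}}

\subsection{Proof of Lemma \ref{lem:cover}}
By linearity and the triangle inequality in $\ell^2(L^2)$, we may assume that only one input $v_s$ is nonzero. We have $\E v_sv_s^\top\preceq\|v_s\|_2^2I\preceq\sigma^{-1}\|v_s\|_2^2\Sigma$. Since $B_s$ is independent of $v_s$,
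\[
\E z_{s+1}z_{s+1}^\top\preceq\sigma^{-1}\|v_s\|_2^2\,\beta\,\E[B\Sigma B^\top]\preceq\sigma^{-1}\|v_s\|_2^2\,Z .
\]
From then on the second moment evolves by $\beta\T_K^\dagger$. Therefore $\sum_t\E z_tz_t^\top\preceq\sigma^{-1}\|v_s\|_2^2S$. Multiply by $U$ and $U^\top$ and take the trace. \qed

\subsection{Proof of Lemma \ref{lem:margin}}
By \eqref{eq:gap}, $\nu_i-1-\log\nu_i\le2\kappa\epsilon_0\le1/15$, which forces $\nu_i\in[\frac23,\frac32]$. Since $I\preceq M^*_\beta\preceq2\kappa^2I$, we get $\sigma I\preceq\Sigma\preceq\kappa I$. Then $\Tr Z\le\kappa+\kappa(\kappa+\kappa^3)\le2\kappa^4$. Using $Q\succeq I$,
\[
\Tr S\le\Tr(P_KZ)=\Tr(P^*_\beta Z)+q\le3\kappa^5 .
\]

Fix a unit vector $x$. The process $z_t=\Phi^*_tx-\Phi_tx$ satisfies the recursion of Lemma \ref{lem:cover} with $v_t=\Delta\Phi^*_tx$. By \eqref{eq:optdecay}, $\sum_t\|v_t\|_2\le2\kappa^{3/2}D$. Also $\sum_t\E|\Phi^*_tx|^2\le x^\top P^*_\beta x\le\kappa$. Lemma \ref{lem:cover} with $U=I$ gives
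\[
(x^\top Yx)^{1/2}=\Big(\sum_t\E|\Phi_tx|^2\Big)^{1/2}\le\sqrt\kappa+\sqrt{18\kappa^8}\cdot2\kappa^{3/2}D\le\sqrt H .
\]
Thus $I\preceq Y\preceq HI$ and $\beta\T_K(Y)=Y-I\preceq(1-1/H)Y$. Iterating proves the decay bound. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}
We extend \eqref{eq:f} to complex arguments, keeping transposes unconjugated. Linear maps on complex $n\times n$ matrices are given the norm induced by the spectral norm. Inequality \eqref{eq:cs} remains valid with complex unit vectors. With Lemma \ref{lem:margin}, it gives $\|(\beta\T_K)^t\|\le H(1-1/H)^t$, and hence $\|(I-\beta\T_K)^{-1}\|\le H^2$.

Let $(\theta',\beta')$ be complex, with $\Sigma'$ symmetric, $\|\theta'-\theta\|_F\le\rho$ and $|\beta'-\beta|\le\rho\le1$. Since $\|K\|\le D+\sqrt\kappa$, inequality \eqref{eq:cs} gives $\|\beta'\T_{K'}-\beta\T_K\|\lesssim\rho$. Choose $\rho\le\sigma/2$ with $1/\rho\lesssim1$ so that this norm is at most $1/(2H^2)$. A Neumann series then gives $\|(I-\beta'\T_{K'})^{-1}\|\le2H^2$, so the extension $P'$ of $P_K$ satisfies $\|P'\|\lesssim1$.

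The traces in \eqref{eq:f} involve no factor $n$, because
\[
|\Tr(P'X_0)|\le\kappa\|P'\|,\qquad |\Tr(P'W)|\le\kappa\|P'\|,\qquad |\Tr(\E[B^\top P'B]\Sigma')|\le m\kappa\|P'\|\|\Sigma'\|.
\]
Also $|1-\beta'|\ge1/(2\kappa)$. Since $\|\Sigma^{-1}(\Sigma'-\Sigma)\|\le\frac12$, the function $\log\det\Sigma'$ is holomorphic with modulus $\lesssim1$. So \eqref{eq:f} is holomorphic on this neighborhood, with modulus $\lesssim1$.

At real points with $\beta'\ge0$ we have $\Sigma'\succ0$ and $\beta'\T_{K'}(Y)\preceq Y-I/2$. Hence $\theta'\in\Omega_{\beta'}$, and the extension equals the cost. Cauchy's estimates on complex lines show that all first and second directional derivatives, in unit directions, are $\lesssim1$ within radius $\rho/2$. Taylor's formula and the Lipschitz bound on $f_\beta(\theta^*_\beta)$ now give every claim but the last, for a suitable $L\ge2/\rho$.

For the last claim, take $\beta'=\beta$ and $\theta'=\theta-\nabla f_\beta(\theta)/(2L^2)$. This gives
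\[
0\le g_\beta(\theta')\le g_\beta(\theta)-\|\nabla f_\beta(\theta)\|_F^2/(4L^2).
\]
\qed

\subsection{Proof of Lemma \ref{lem:star}}
Let $y_0$ have second moment $Z$ and be independent of the system matrices, and put $y_t=\Phi_ty_0$. With $U=(M^*_\beta)^{1/2}\Delta$, we have $S=\sum_t\E y_ty_t^\top$ and $q=\sum_t\E|Uy_t|^2$.

There are two bounds on $\|\Delta y_t\|_2^2$. It is at most $q\le\epsilon_0$, because $M^*_\beta\succeq I$. It is also at most $2\kappa^4D^2H(1-1/H)^t$, by Lemma \ref{lem:margin}. Taking the geometric mean of the two and summing gives
\begin{equation}\label{eq:l1}
\sigma^{-1/2}\sum_t\|\Delta y_t\|_2\le4H\sigma^{-1/2}(2\kappa^4D^2H\epsilon_0)^{1/4}\le\frac14
\end{equation}
when $C_0$ is large enough.

Along the line $\theta+s(\theta-\theta^*_\beta)$, the first part of the gap is
\[
q(s)=(1+s)^2\,\Tr\Big(U\,S\big(K+s\Delta,\ \Sigma+s(\Sigma-\Sigma^*_\beta)\big)\,U^\top\Big).
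\]
So $q'(0)=2q+q_1+q_2$, where $q_1$ and $q_2$ come from the dependence of $S$ on the gain and on the covariance.

For $q_1$, let $z_t$ be the derivative of $y_t$ with respect to the gain in the direction $\Delta$. It satisfies the recursion of Lemma \ref{lem:cover} with $v_t=-\Delta y_t$. The series for $S$ may be differentiated termwise, since its terms are polynomials in $s$ and it converges uniformly for small complex $s$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:cover} and \eqref{eq:l1},
\[
|q_1|=\Big|2\sum_t\E\langle Uy_t,Uz_t\rangle\Big|\le2\sqrt q\cdot\frac{\sqrt q}4=\frac q2 .
\]

For $q_2$, Lemma \ref{lem:margin} gives $\Sigma-\Sigma^*_\beta\succeq-\Sigma/2$. The derivative of $Z$ is therefore $\succeq-Z/2$, and the corresponding derivative of $S$ is $\succeq-S/2$. Thus $q_2\ge-q/2$, and $q'(0)\ge q$.

Finally, $h$ is convex and vanishes at $\Sigma^*_\beta$, so $\langle\nabla h,\Sigma-\Sigma^*_\beta\rangle\ge h$. Adding the two inequalities proves the lemma. \qed

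\subsection{Proof of Lemma \ref{lem:inherit}}
For a unit vector $v$, let $r_t=\sqrt\beta\,\Phi^*_{t+1,1}B_0v$ be the impulse response of the optimal loop. By independence, $\|r_t\|_{p'}\le\kappa^2\lambda^{2t}$.

The process $z_0=0$, $z_{t+1}=r_t$ satisfies the recursion of Lemma \ref{lem:cover} with $v_0=v$ and $v_{t+1}=\Delta r_t$, and $\sum_s\|v_s\|_2\lesssim1$. Since $\Tr(\Delta S\Delta^\top)\le\epsilon_0$, that lemma gives $\|\Delta r_t\|_2\lesssim\sqrt{\epsilon_0}$. For both choices of $(p,p')$, H\"older's inequality gives $\|\cdot\|_p\le\|\cdot\|_2^{1/9}\|\cdot\|_{p'}^{8/9}$. Hence
\[
b_t:=\sup_{|v|=1}\|\Delta r_t\|_p\lesssim\epsilon_0^{1/18}\lambda^{16t/9}.
\]
The implied constant does not depend on $\epsilon_0$. So $\sum_t\lambda^{-t-1}b_t\le\frac12$ when $C_0$ is large enough.

Let $|x|=1$ and $y_t=\Phi_tx$. Variation of constants gives
\begin{equation}\label{eq:voc}
y_t=\Phi^*_tx-\sum_{s<t}\sqrt\beta\,\Phi^*_{t,s+1}B_s\Delta y_s ,
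\end{equation}
and $\Phi^*_{t,s+1}B_s$ is independent of $y_s$. Conditioning on $y_s$ in each term, we see that $a_t=\|\Delta y_t\|_p$ satisfies
\[
a_t\le D\kappa\lambda^{2t}+\sum_{s<t}b_{t-1-s}a_s .
\]
By induction, $a_t\le2D\kappa\lambda^t$. Substituting this in \eqref{eq:voc} gives
\[
\|y_t\|_p\le\kappa\lambda^{2t}+2D\kappa^3\sum_{s<t}\lambda^{2(t-1-s)+s}\lesssim\lambda^t .
\]
\qed

\subsection{Proof of Lemma \ref{lem:track}}
Write $G_j=g_{\beta_j}(\theta_j)$ and $d_j=\|\theta_j-\theta^*_{\beta_j}\|_F$. Lemma \ref{lem:smooth} at $\theta^*_0$, where the gradient vanishes, gives $G_0\le L\delta^2\le\epsilon_0/4$. So $\theta_0\in\G_0$.

\emph{The gap.} For $j\le k$, the step has length at most $\eta L+\delta\le1/L$, and $\beta_{j+1}-\beta_j\le1/N\le1/L$. Lemma \ref{lem:smooth} gives $\theta_{j+1}\in\Omega_{\beta_{j+1}}$ and
\[
G_{j+1}\le G_j-\frac\eta2\|\nabla_j\|_F^2+\frac LN-\eta\langle\nabla_j,e_j\rangle+2L\eta^2\|e_j\|_F^2 .
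\]
If $G_j>\epsilon_0/4$, then Lemma \ref{lem:star} and \eqref{eq:cond} give $\frac\eta2\|\nabla_j\|_F^2\ge\eta\epsilon_0^2/(32D^2)\ge L/N$. Let $i\le k$ be the last index with $G_i\le\epsilon_0/4$. Summing from $i$ to $k$ and using \eqref{eq:err},
\[
G_{k+1}\le\frac{\epsilon_0}4+\frac LN+2\delta+2L\delta^2\le\epsilon_0 .
\]

\emph{The distance.} Lemma \ref{lem:smooth} gives $2\eta^2\|\nabla_j\|_F^2\le8\eta^2L^2G_j\le\eta G_j$. With Lemma \ref{lem:star}, this yields
\[
\|\theta_{j+1}-\theta^*_{\beta_j}\|_F^2\le d_j^2-\eta G_j-2\eta\langle\theta_j-\theta^*_{\beta_j},e_j\rangle+2\eta^2\|e_j\|_F^2 .
\]
The norm on the left is at most $D+1$. Replacing $\theta^*_{\beta_j}$ there by $\theta^*_{\beta_{j+1}}$ increases its square by at most
\[
(2D+2+\Lambda)\Lambda(\beta_{j+1}-\beta_j)\le11\Lambda^2(\beta_{j+1}-\beta_j).
\]
Summing over $j\le k$,
\[
d_{k+1}^2+\eta\sum_{j\le k}G_j\le11\Lambda^2+2\delta+3\delta^2\le D^2 .
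\]
Both conclusions follow. \qed

\section{Proofs in Section \ref{sec:sample}}

\subsection{Proof of Lemma \ref{lem:est}}
\emph{Second moment.} We have $\sqrt\beta\le(1-1/\kappa)^{1/2}\le\lambda^2$. Assumption \ref{ass:mom} and Lemma \ref{lem:inherit} therefore give $\|\Phi_sx\|_6\lesssim\lambda^s|x|$. Condition on $(t,j)$ and put $\tilde x_s=\beta^{s/2}x_s$. Then
\[
\tilde x_s=\Phi_sx_0+\sum_{i<s}\beta^{(i+1)/2}\Phi_{s,i+1}(B_i\Sigma^{1/2}\xi_i+w_i)+\mathbf 1_{s>t}\sqrt\beta\,|\tilde x_t|\,\Phi_{s,t+1}B_t\zeta .
\]
In each term, the transition matrix is independent of the other factors. Minkowski's inequality gives $\|\tilde x_s\|_6\lesssim\lambda^s$, first for $s\le t$ and then for $s>t$. The same bound follows for $\beta^{s/2}u_s$. Since $\|Q\|\le\|P^*_\gamma\|\le\kappa$, we get $\|\beta^sc_s\|_3\lesssim\lambda^{2s}$.

The variables $|\zeta|$ and $\|\xi_t\xi_t^\top-I\|_F$ have $L^6$ norms $\lesssim1$, and $\|\Sigma^{-1}\|_F\lesssim1$. H\"older's inequality, followed by averaging over $(t,j)$, gives
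\[
\E\|\widehat\nabla\|_F^2\lesssim1+\sum_{t,j\ge0}\frac{\lambda^{4(t+j)}}{\pi_t\pi_j}\lesssim1 .
\]

\emph{Mean.} The input at time $t$ is $-Kx_t+v$, where $v=\Sigma^{1/2}\xi_t+|x_t|\zeta$. Averaging over $j$ and the subsequent noise gives the discounted cost-to-go:
\[
\E[\widehat c\mid t,x_t,\xi_t,\zeta]=\frac{\beta^t}{\pi_t}\big(v^\top M_Kv-2v^\top E_Kx_t+x_t^\top P_Kx_t+\mathrm{const}\big).
\]
Odd Gaussian moments vanish, and $\E[(\xi^\top F\xi)(\xi\xi^\top-I)]=2F$ for symmetric $F$. Hence
\[
\E\widehat\nabla_K=2E_K\sum_t\beta^t\E x_tx_t^\top,\qquad \E\widehat\nabla_\Sigma=\sum_t\beta^tM_K-\frac{\tau\Sigma^{-1}}{2(1-\beta)} .
\]
The probe does not affect $x_t$, so the first sum is $S$. These are the gradients of Lemma \ref{lem:grad}.

The same Gaussian identity gives $\E\widehat R=R$. The $N$ independent terms of $\widehat R$ have second moments $\lesssim1$, which proves the last claim. \qed

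\end{document}
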